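\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Ac}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\artanh}{artanh}

\title{Margin-Based Generalization Bounds for Voting Classifiers\\ with Exact Leading Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a margin-based generalization bound for voting classifiers over $N$ base hypotheses, together with lower bounds that match it up to a factor $1+o(1)$ as the error tends to zero, in both a sparse and a dense regime. The dense regime includes samples of size exponential in $N$. There the previous rate is not tight, and the complexity at a small margin $\theta\ge\sqrt{\ln(N)/N}$ levels off at $(1/2+o(1))N\ln(1/\theta)$.
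\end{abstract}

\section{Introduction}
Boosting algorithms such as AdaBoost~\cite{FS97} predict by a weighted vote among simple base classifiers. Margin theory bounds the test error of such a vote in terms of how decisively it is won on the training data, regardless of how many rounds of boosting were used.

Let $\Hc\subseteq\{-1,+1\}^{\mathcal X}$ contain at most $N$ hypotheses, where $N\ge2$. The \emph{voting classifiers} are the members of its convex hull $\Cc(\Hc)$. For a distribution $\Dc$ over $\mathcal X\times\{-1,+1\}$, a sample $S\sim\Dc^n$ and a margin $\theta>0$, write
\[
\Lc_\Dc(f)=\Pr_{(x,y)\sim\Dc}[yf(x)\le0],\qquad
\Lc_S^\theta(f)=\Pr_{(x,y)\sim S}[yf(x)\le\theta].
\]

Schapire, Freund, Bartlett and Lee~\cite{SFBL98} bounded $\Lc_\Dc(f)-\Lc_S^\theta(f)$, at constant confidence, by $O(\sqrt{\ln(n)\ln(N)/(\theta^2n)})$. Breiman~\cite{B99} obtained the square of this rate when $\Lc_S^\theta(f)=0$, and Gao and Zhou~\cite{GZ13} gave one bound containing both. The strongest result is due to Larsen and Schalburg~\cite{LS25}. With probability $1-\delta$, all $f\in\Cc(\Hc)$ and $\sqrt{e\ln(N)/n}<\theta\le1$ satisfy, for $\tau=\Lc_S^\theta(f)$,
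\begin{equation}\label{eq:LS}
\Lc_\Dc(f)\le\tau+c\left(\sqrt{\tau\left(\frac{\ln(e/\tau)\ln N}{\theta^2n}+\frac{\ln(e/\delta)}n\right)}+\frac{\ln(\theta^2n/\ln N)\ln N}{\theta^2n}+\frac{\ln(e/\delta)}n\right).
\end{equation}
A lower bound of the same form was proved by Gr{\o}nlund, Kamma and Larsen~\cite{GKL20}, building on~\cite{GKLMN19}.

Two questions remain. First, the upper and lower bounds agree only up to unspecified constant factors, so they do not locate the sample size at which margins begin to guarantee a given error. Second, as noted in~\cite{LS25}, the lower bound requires $\ln n$ to be at most a small power of $N$, and larger samples were left open.

\subsection*{Our Contribution}
We address both questions. For $\tau\ge0$, $\eps,k>0$ and $0<\theta<1$, define
\[
\Lambda(\tau,\eps)=\eps-\tau-\tau\ln\frac\eps\tau,\qquad
\psi(\theta)=\frac12\ln\frac1{1-\theta^2},\qquad
\Phi_N(k)=k\ln\Big(1+\frac Nk\Big)+\frac N4\ln\Big(1+\frac kN\Big),
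\]
with $\Lambda(0,\eps)=\eps$ and $\Lambda(0,0)=0$. Here $\Lambda$ is the relative entropy between two Poisson laws, and $\psi(\theta)\sim\theta^2/2$ for small $\theta$. Our upper bound holds for every sample size.

\begin{theorem}\label{thm:upper}
For every $\eta\in(0,1/2]$ there is a constant $C$ with the following property. Let $\Dc$ be any distribution, $|\Hc|\le N$, $n\ge1$ and $0<\delta<1$. With probability at least $1-\delta$ over $S\sim\Dc^n$, all $f\in\Cc(\Hc)$ and $\theta\in(0,1-\eta]$ with $\Lc_S^\theta(f)<\Lc_\Dc(f)$ satisfy
\[
n\,\Lambda\big(\Lc_S^\theta(f),\Lc_\Dc(f)\big)\le(1+\eta)\big(\Phi_N(k)+\ln(1/\delta)\big)+C\min\{k,N\},
\]
where $k=\min\{\ln(C/\Lc_\Dc(f)),N\}/\psi(\theta)$.
\end{theorem}

The term $C\min\{k,N\}$ is of lower order when $k/N\to0$ (the \emph{sparse} regime) and when $k/N\to\infty$ (the \emph{dense} regime). We prove a matching lower bound for each.

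\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1/2]$ there is a constant $C$ with the following property. Let $0\le\tau<\eps\le1/C$, $\theta\in(0,1-\eta]$, $0<\delta\le1/2$ and $k=\min\{\ln(1/\eps),N\}/\psi(\theta)$. Suppose that
\[
\text{(a) } k\le N/C,\qquad\text{or}\qquad\text{(b) } k\ge CN\text{ and }\theta^2\ge\ln(N)/N .
\]
If $n\Lambda(\tau,\eps)\le(1-\eta)(\Phi_N(k)+\ln(1/\delta))$, then there are $\Dc$ and $\Hc$ with $|\Hc|\le N$ such that, with probability greater than $\delta$ over $S\sim\Dc^n$, some $f\in\Cc(\Hc)$ has $\Lc_S^\theta(f)\le\tau$ and $\Lc_\Dc(f)=\eps$.
\end{theorem}

The restriction on $\theta$ in (b) says that the margin complexity $\ln(N)/\theta^2$ is at most the number $N$ of weights.

Together the theorems give a sharp threshold. Let $n^*$ be the least integer such that, for all $n\ge n^*$, all $\Dc$ and all $|\Hc|\le N$, the probability that some $f$ has $\Lc_S^\theta(f)\le\tau$ and $\Lc_\Dc(f)\ge\eps$ is at most $\delta$.

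\begin{corollary}\label{cor:threshold}
Let $\eps\to0$ with $\theta$ bounded away from $1$, and let $k$ be as in Theorem~\ref{thm:lower}. Uniformly in $\tau<\eps$ and $\delta\le1/2$,
\[
n^*=\frac{1+o(1)}{\Lambda(\tau,\eps)}\cdot
\begin{cases}
k\ln(N/k)+\ln(1/\delta)&\text{if }k/N\to0,\\[2pt]
\frac N4\ln(k/N)+\ln(1/\delta)&\text{if }k/N\to\infty\text{ and }\theta^2\ge\ln(N)/N.
\end{cases}
\]
\end{corollary}

For comparison with~\eqref{eq:LS}, Theorem~\ref{thm:upper} can be weakened to the following form.

\begin{corollary}\label{cor:explicit}
For every $\eta\in(0,1/2]$ there is a constant $C$ such that, with probability at least $1-\delta$, all $f\in\Cc(\Hc)$ and $\sqrt{\ln(N)/n}\le\theta\le1-\eta$ satisfy, for $\tau=\Lc_S^\theta(f)$ and $c=1+\eta+C/\ln N$,
\[
\Lc_\Dc(f)\le\tau+c\left(\sqrt{\tau\left(\frac{4\ln(C/\tau)\ln N}{\theta^2n}+\frac{2\ln(1/\delta)}n\right)}+\frac{2\ln(C\theta^2n/\ln N)\ln N}{\theta^2n}+\frac{\ln(1/\delta)}n\right).
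\]
None of the four coefficients $4,2,2,1$ can be decreased.
\end{corollary}

Taking $\eta=1/2$, and using $\Lc_S^{1/2}\le\Lc_S^\theta$ for larger margins, recovers~\eqref{eq:LS}. Theorem~\ref{thm:upper} also improves the rate. The complexity $k\ln N$ behind~\eqref{eq:LS} exceeds $\Phi_N(k)$ by an unbounded factor whenever $k\ge N^{1-o(1)}$ and $N\to\infty$, so lower bounds of that form cannot hold there. In the extreme case $n\ge e^{2N}$, with $\sqrt{\ln(N)/N}\le\theta=o(1)$ and fixed $\delta\le 1/2$, the worst-case error of a classifier with $\Lc_S^\theta(f)=0$ is
\[
(1+o(1))\,\frac{N\ln(1/\theta)}{2n},
\]
whereas~\eqref{eq:LS} gives order $\ln(n)\ln(N)/(\theta^2n)$.

Section~\ref{sec:overview} describes the ideas. Section~\ref{sec:main} derives the results from four lemmas, which are proved in Sections~\ref{sec:chain}--\ref{sec:designs}.

\subsection*{Other Related Work}
Margin bounds in relative-entropy form with explicit constants go back to Langford, Seeger and Megiddo~\cite{LSM01}; see also~\cite{BZG22}. Those bounds keep a logarithm of the sample size in the complexity term. For base classes of finite VC-dimension, H{\o}gsgaard and Larsen~\cite{HL25} proved a nearly tight bound, and H{\o}gsgaard~\cite{H26} obtained the optimal order when $\Lc_S^\theta(f)=0$. Alon, Hanneke, Moran and Waknine~\cite{AHMW26} obtained optimal-order uniform convergence in terms of the fat-shattering dimension. None of these works determines a leading constant. The classical result of that kind, for $\eps$-nets without a margin, is due to Koml\'os, Pach and Woeginger~\cite{KPW92}.

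\section{Proof Overview}\label{sec:overview}
This section is informal. Write $\eps=\Lc_\Dc(f)$ and ignore $\delta$.

\subsubsection*{Earlier Proofs}
The argument of~\cite{SFBL98} samples voters according to the weights of $f$, compares their average with $\theta/2$, and takes a union bound over the possible votes. Reducing the rounding error to $\eps$ in this way takes about $8\ln(1/\eps)/\theta^2$ voters. The proof of~\eqref{eq:LS} additionally uses Rademacher complexity to show that the rounding errors on $S$ and on $\Dc$ nearly cancel.

\subsubsection*{Our Key Improvements}
\emph{A ladder of thresholds.} The sampled vote may miss a small constant fraction of the errors of $f$. We can therefore put the threshold near $0$, and then about $\ln(1/\eps)/\psi(\theta)$ voters suffice. This gives a first approximation $A_0$ to the error set. We correct it by increasingly accurate sets $A_1,A_2,\dots$, whose thresholds increase towards $\theta$. Each set then nearly contains the previous one, so the corrections enter the union bound with geometrically small weights and only $A_0$ affects the leading term. Treating one level exactly and the rest crudely is in the spirit of Talagrand~\cite{T94}.

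\emph{Halving the dimension.} When $k\gg N$, counting votes gives $N\ln(k/N)$, which is four times too large. Instead we pair each weight vector with the centroid of its smoothed error set. This pairing is monotone, so approximating one linear combination of the two vectors to within about $\sqrt\theta$ already determines the error set. The device is Minty's parametrization~\cite{M62}, and it also underlies the approximation of convex bodies in~\cite{D74,BI75}.

\subsubsection*{The Lower Bounds}
Following~\cite{GKLMN19,GKL20}, we use a random $\Hc$ and find a classifier that errs exactly on some under-sampled points. In the sparse regime, almost every set of slightly fewer than $\ln(N/k)/\psi(\theta)$ points can be made an error set. In the dense regime we use specially correlated sets. We plant $d\approx\sqrt{N/\ln(1/\eps)}/\theta$ points that lean in a hidden direction, and show that planting hardly changes the law of the instance. The amount of under-sampling we can ask of these points is the information they carry about the direction, which is about $\frac N4\ln(k/N)$. A related phenomenon is the large number of facets of random $0/1$-polytopes~\cite{BP01,F26}.

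\section{Main Proof}\label{sec:main}
\subsection{Preliminaries}
Fix $\eta\in(0,1/2]$ and set
\[
\gamma=\frac{\eta^2}{240},\qquad\omega=\frac{\eta\gamma^3}{4000},\qquad X=\frac1{\gamma\omega},\qquad q=\frac{\gamma^3\omega^2e^{-X}}{16}.
\]
The constant $C$ is chosen last and is sufficiently large. Constants hidden in $O_\eta(\cdot)$ depend on $\eta$ but not on the choice of $C$. We abbreviate $\Phi=\Phi_N$ and $\psi=\psi(\theta)$. The function $\Phi$ is increasing and concave with $\Phi(0+)=0$, so $\Phi(tk)\le t\Phi(k)$ for $t\ge1$.

Let $D(s\|t)$ be the relative entropy between the laws on $\{-1,+1\}$ with means $s$ and $t$, so that $\psi=D(0\|\theta)$. The following estimates are proved in Appendix~\ref{app}.

\begin{claim}\label{clm:basic}
Let $0\le x\le\mu$, $\mu>0$ and $0<\theta\le1-\eta$.
\begin{enumerate}
\item[(i)] $2\Lambda(x,\mu)\ge\max\{(\mu-x)^2/\mu,\ x\ln^2(\mu/x)\}$. On this domain, $\sqrt{\Lambda(x,\mu)}$ is $\sqrt2$-Lipschitz in each of $\sqrt x$ and $\sqrt\mu$.
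\item[(ii)] A Poisson variable of mean $\mu$ is at most $x$ with probability at least $\exp(-(\sqrt{\Lambda(x,\mu)}+2)^2)$.
\item[(iii)] $\theta^2/2\le\psi\le\theta^2/(2\eta)$. If $|s|\le\gamma\theta$ and $|t-\theta|\le\gamma\theta$, then $|D(s\|t)-\psi|\le\eta\psi/20$.
\end{enumerate}
\end{claim}

\subsubsection*{Statement Reduction}
List $\Hc$ as $h_1,\dots,h_N$, with repetitions if necessary. For the upper bound, identify an example $(x,y)$ with $z=(yh_i(x))_{i\le N}\in Z=\{-1,+1\}^N$. A classifier with weight vector $a$ then has margin $f(z)=\langle a,z\rangle$. Let $P$ be the law of $z$ under $\Dc$, and let $P_n$ be its empirical law on $S$.

\subsubsection*{Splitting into Smaller Tasks}
Given $f$ and $\theta$, put $\theta_j=(1-\gamma2^{1-j})\theta$ for $j\ge1$, and
\[
\tau=P_n(f\le\theta),\qquad\eps=P(f\le0),\qquad\sigma=P(f\le\theta_1)\ge\eps .
\]
For a measure $\nu$ and $A\subseteq Z$, define
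\[
\err_\nu(A;s,t)=\nu(\{f\le s\}\setminus A)+\nu(A\cap\{f>t\}).
\]
A \emph{ladder} for $(f,\theta)$ is a sequence of sets $A_{-1}=\emptyset,A_0,A_1,\ldots\subseteq Z$ with
\[
\err_P(A_0;0,\theta_1)\le q\sigma,\qquad
\err_{P+P_n}(A_j;\theta_j,\theta_{j+1})\le q^{j+1}\eps\quad(j\ge1).
\]
The first task is to bound the generalization gap along a ladder.

\begin{lemma}\label{lem:chain}
Suppose that $\tau<\eps$ and that $(A_j)$ is a ladder. For $j\ge0$, let $R_j$ be an upper bound on $\Lambda(P_n(U),P(U))$ for both $U=A_j\setminus A_{j-1}$ and $U=A_{j-1}\setminus A_j$. Then
\[
(1-2\gamma)\Lambda(\tau,\eps)\le R_0+2\sum_{j\ge1}\omega^jR_j .
\]
\end{lemma}

The second task is to find ladders with short descriptions. A \emph{code} is a map $\ell:2^Z\to[0,\infty]$ with $\sum_Ae^{-\ell(A)}\le1$.

\begin{lemma}\label{lem:code}
There is a code $\ell$, depending only on $P$ and $\eta$, such that for every sample, every $f$ with $\eps>0$ and every $\theta\in(0,1-\eta]$, some ladder satisfies
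\[
\ell(A_0)\le(1+\eta/2)\Phi(k)+O_\eta(\min\{k,N\}),\qquad\sum_{j\ge1}\omega^j\ell(A_j)\le\gamma\Phi(k),
\]
where $k=\min\{\ln(C/\eps),N\}/\psi$. Moreover, $\ell(\emptyset)\le\ln4$.
\end{lemma}

For the lower bound, let $\Hc$ be a class on a finite set $I$. Call $A\subseteq I$ \emph{separated} if some $f\in\Cc(\Hc)$ has $f\le0$ on $A$ and $f>\theta$ on $I\setminus A$. An \emph{$\eps$-design of value $K>0$} consists of such a class with $|\Hc|\le N$ and of positive weights $(\kappa_i)_{i\in I}$ with $\sum_i\kappa_i\le K/\eps$, subject to the following condition. If each point $i$ is marked independently with probability $e^{-\kappa_i}$, then with probability at least $3/4$ some set of marked points of total weight exactly $K$ is separated.

\begin{lemma}\label{lem:transfer}
There is $C_0=C_0(\eta)$ such that the following holds for $0\le\tau<\eps\le1/C_0$ and $0<\delta\le1/2$. If there is an $\eps$-design of value $K$ with all weights at least $C_0$, then the conclusion of Theorem~\ref{thm:lower} holds whenever $n\Lambda(\tau,\eps)\le(1-\eta/2)(K+\ln(1/\delta))$.
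\end{lemma}

\begin{lemma}\label{lem:design}
In both cases of Theorem~\ref{thm:lower}, there is an $\eps$-design of value $K\ge(1-\eta/2)\Phi(k)$ with all weights at least $C_0$.
\end{lemma}

\subsection{Proof}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The Bernoulli relative entropy equals $\Lambda(x,\mu)+\Lambda(1-x,1-\mu)\ge\Lambda(x,\mu)$. The Chernoff bound therefore gives $\Pr[n\Lambda(P_n(U),P(U))>r]\le2e^{-r}$ for each fixed $U$. Take the code of Lemma~\ref{lem:code}. By a union bound, with probability at least $1-\delta$, all $A,A'\subseteq Z$ satisfy
\[
n\Lambda\big(P_n(A\setminus A'),P(A\setminus A')\big)\le\ell(A)+\ell(A')+\ln(2/\delta).
\]
On this event, fix $f$ and $\theta$ with $\tau<\eps$. Apply Lemma~\ref{lem:chain} to the ladder of Lemma~\ref{lem:code}, with $nR_j=\ell(A_j)+\ell(A_{j-1})+\ln(2/\delta)$. Since $\sum_{j\ge1}\omega^j\le\gamma$,
\[
(1-2\gamma)\,n\Lambda(\tau,\eps)\le(1+2\gamma)\big(\ell(A_0)+\ln(2/\delta)\big)+4\gamma\Phi(k)+\ln4 .
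\]
Now use $(1+2\gamma)(1+\eta/2)+4\gamma\le(1-2\gamma)(1+\eta)$. The remaining terms are $O_\eta(\min\{k,N\})$, because $k\ge1/\psi\ge2\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Combine Lemmas~\ref{lem:transfer} and~\ref{lem:design}, using $(1-\eta/2)^2\ge1-\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For $\tau<\eps$, the function $\Lambda(\tau,\eps)$ decreases in $\tau$ and increases in $\eps$, while the right side in Theorem~\ref{thm:upper} is nonincreasing in $\Lc_\Dc(f)$. For fixed $\eta$, we have $\ln(C/\eps)\sim\ln(1/\eps)$, and $\min\{k,N\}=o(\Phi(k))$ in both regimes. Hence the ratio of $n^*\Lambda(\tau,\eps)$ to $\Phi(k)+\ln(1/\delta)$ lies within $\eta+o(1)$ of $1$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
We may assume that $\eps=\Lc_\Dc(f)$ exceeds both $\tau$ and $\ln(N)/(\theta^2n)$. We have $\Phi(k)\le k(\ln N+O_\eta(1))$ and $k\le2\ln(C/\eps)/\theta^2$. After enlarging $C$, Theorem~\ref{thm:upper} gives
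\[
n\Lambda(\tau,\eps)\le c\big(2\theta^{-2}\ln(C/\eps)\ln N+\ln(1/\delta)\big).
\]
By Claim~\ref{clm:basic}(i), $\eps-\tau=\Lambda+\tau\ln(\eps/\tau)\le\Lambda+\sqrt{2\tau\Lambda}$, where $\Lambda=\Lambda(\tau,\eps)$. The bound follows.

For optimality, take the largest $n$ allowed in Theorem~\ref{thm:lower}(a), with $\eta,\theta,\eps$ small and $N$ large enough that $\ln(N/k)\sim\ln N$. Taking $\tau=0$ isolates the last two terms. Taking $\tau\uparrow\eps$, where $\Lambda\sim(\eps-\tau)^2/(2\tau)$, isolates the square root. In each case, $\delta=1/2$ isolates the first summand and $\delta\to0$ the second.
\end{proof}

\section{Conclusion}
We have found the first-order sample complexity of margin-based generalization over $N$ base hypotheses, in the limit of small error. It is governed by $k\ln(N/k)$ in the sparse regime and by $\frac N4\ln(k/N)$ in the dense regime.

The upper bound also holds for constant error, for $k=\Theta(N)$, and for dense instances with $\theta^2<\ln(N)/N$, but we have not determined the leading constant in those cases. Our constant $C$ is large, and sharper lower-order terms would be needed for numerical use.

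\section{Chaining Along a Ladder}\label{sec:chain}
\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Write $\Lambda=\Lambda(\tau,\eps)$, $b=(1-\gamma)(1-\tau/\eps)$ and $\beta=-\ln(1-b)$. The concave function $u\mapsto u\eps+\tau\ln(1-u)$ vanishes at $0$ and equals $\Lambda$ at $1-\tau/\eps$. Also $\beta\le b/(1-b)\le b/\gamma\le1/\gamma$. Together with Claim~\ref{clm:basic}(i), this gives
\begin{equation}\label{eq:beta}
b\eps-\beta\tau\ge(1-\gamma)\Lambda,\qquad\beta^2\eps\le2\Lambda/\gamma^2 .
\end{equation}
Let $J\ge1$ be least with $\omega^{J+1}\le\beta$, and put $x_j=\beta\omega^{-j}$. Then $x_0\le x_1\le X$, and $x_j<1$ for $2\le j\le J$. For $0\le j\le J$, define
\[
b_j=\omega^j(1-e^{-x_j})=\beta\,\frac{1-e^{-x_j}}{x_j},\qquad
c_j=\omega^j(e^{x_j}+e^{-x_j}-2)\le e^X\beta^2\omega^{-j},
\]
and set $b_{J+1}=0$. Then $b_0=b$ and
\begin{equation}\label{eq:bj}
0\le b_j-b_{j+1}\le\beta^2\omega^{-j-1}\qquad(0\le j\le J).
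\end{equation}
For $j<J$, this follows from $\beta(1-x_{j+1})\le b_{j+1}\le b_j\le\beta$. For $j=J$, it follows from $b_J\le\beta$ and $\omega^{J+1}\le\beta$.

Let $U_j=A_j\setminus A_{j-1}$ and $V_j=A_{j-1}\setminus A_j$. The identity $\Lambda(x,\mu)=\sup_s\{sx-(e^s-1)\mu\}$ yields
\[
(1-e^{-x_j})P(U_j)-x_jP_n(U_j)\le R_j,\qquad x_jP_n(V_j)-(e^{x_j}-1)P(V_j)\le R_j .
\]
Multiply by $\omega^j$, and sum the first inequality over $0\le j\le J$ and the second over $1\le j\le J$. The empirical terms telescope. Summation by parts gives
\begin{equation}\label{eq:sum}
\sum_{j=0}^J(b_j-b_{j+1})P(A_j)-\sum_{j=1}^Jc_jP(V_j)-\beta P_n(A_J)\le R_0+2\sum_{j\ge1}\omega^jR_j .
\end{equation}

By the definition of a ladder, $P(A_0)\ge\eps-q\sigma$ and $P(A_j)\ge\sigma-q^{j+1}\sigma$ for $j\ge1$. A point of $V_j$ lies in $A_{j-1}\cap\{f>\theta_j\}$ or in $\{f\le\theta_j\}\setminus A_j$, so $P(V_j)\le2q^j\sigma$. Finally, $P_n(A_J)\le\tau+q^{J+1}\sigma$, and $\beta q^{J+1}\le\beta^2(q/\omega)^{J+1}$. Using~\eqref{eq:bj}, the left side of~\eqref{eq:sum} is therefore at least
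\[
b\eps+b_1(\sigma-\eps)-\beta\tau-\xi\beta^2\sigma,\qquad\text{where }\ \xi=(2+2e^X)\sum_{j\ge1}(q/\omega)^j\le\frac{\gamma^3\omega}2 .
\]
Since $b_1\ge\beta/(1+X)\ge\beta\gamma\omega/2\ge\xi\beta^2$, this is at least $b\eps-\beta\tau-\xi\beta^2\eps$. By~\eqref{eq:beta}, it is at least $(1-2\gamma)\Lambda$.
\end{proof}

\section{Ladders with Short Descriptions}\label{sec:code}
\subsection{A Cover for the Dense Regime}
We use Sudakov's inequality~\cite[Theorem 3.18]{LT91}. If $Y\subset\mathbb R^N$ is bounded, $g$ is a standard Gaussian vector and $w=\E\sup_{y\in Y}\langle g,y\rangle$, then $Y$ can be covered by $\exp(O(w^2/r^2))$ Euclidean balls of radius $r$.

\begin{lemma}\label{lem:cover}
Let $\vartheta,s\in(0,1]$ and $L_s=\min\{\ln(e/s),N\}$. There is a family $\Ac(\vartheta,s)$ of subsets of $Z$ with
\[
\ln|\Ac(\vartheta,s)|\le\frac N4\ln\Big(1+\frac{L_s}{Nq^2\vartheta^2}\Big)+O(N),
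\]
such that every $f$ with $P(f\le\vartheta)\le s$ has $\err_P(A;0,\vartheta)\le qs/2$ for some $A\in\Ac(\vartheta,s)$.
\end{lemma}

\begin{proof}
Let $F$ be the set of weight vectors of these classifiers; we may assume it is nonempty. For $a\in F$, define
\[
\phi_a(z)=\min\{1,\max\{0,1-\langle a,z\rangle/\vartheta\}\},\qquad
y_a=\frac1s\E_P[z\phi_a(z)],\qquad v_a=ta-\frac{y_a}t,
\]
where $t=(NL_s)^{1/4}$. Note that $\E_P\phi_a\le s$. As a function of the margin, $\phi_a$ is nonincreasing and $(1/\vartheta)$-Lipschitz. Using $\|x+x'\|^2\ge4\langle x,x'\rangle$, we get
\begin{equation}\label{eq:minty}
\|v_a-v_{a'}\|^2\ge4\langle a-a',y_{a'}-y_a\rangle
=\frac4s\E_P\big[\langle a-a',z\rangle(\phi_{a'}-\phi_a)\big]
\ge\frac{4\vartheta}s\E_P(\phi_a-\phi_{a'})^2 .
\end{equation}
Take a maximal $r$-separated subset of $\{v_a:a\in F\}$, with $r^2=q\vartheta/2$. For each member $v_{a'}$, put the set $\{\phi_{a'}\ge1/2\}$ in $\Ac(\vartheta,s)$. If $\|v_a-v_{a'}\|\le r$, then by~\eqref{eq:minty} the error of this set for $a$ is at most $4\E_P(\phi_a-\phi_{a'})^2\le qs/2$.

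It remains to count the members. The average of $N$ coordinate vectors sampled according to $a$ has mean squared distance at most $1/N$ from $a$. Hence $F$ is covered by $\binom{2N-1}N\le4^N$ balls of radius $N^{-1/2}$.

Next, $\{y_a:a\in F\}$ is covered by $e^{O(N)}$ balls of radius $\sqrt{L_s}$. If $L_s=N$, this holds because $\|y_a\|\le\sqrt N$. Otherwise let $u=\sqrt{2N\ln(1/s)}$. Each $\langle g,z\rangle$ is a centered Gaussian of variance $N$, so
\[
\E_g\sup_{a\in F}\langle g,y_a\rangle\le u+\frac1s\E_P\E_g(\langle g,z\rangle-u)_+\le u+\sqrt N\le\sqrt{3NL_s},
\]
and Sudakov's inequality applies.

Thus $\{v_a\}$ is covered by $e^{O(N)}$ balls of radius $2(L_s/N)^{1/4}$. By comparing volumes, each contains at most $(1+4(L_s/N)^{1/4}/r)^N$ points of an $r$-separated set. The inequality $(1+x)^4\le8(1+x^4)$ completes the proof.
\end{proof}

\subsection{Building the Ladder}
\begin{proof}[Proof of Lemma~\ref{lem:code}]
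\emph{The code.} We assign lengths to three kinds of sets. A set that receives several lengths keeps the smallest, and all other sets have length $\infty$. First, $\emptyset$ receives length $\ln4$.

Second, an \emph{$m$-vote set} is a set $\{z:\frac1m\sum_{l\le m}z_{i_l}\le t\}$, for indices $i_1,\dots,i_m$ and a threshold $t$. There are at most $(m+2)\binom{N+m}m$ of them. Each receives length
\begin{equation}\label{eq:votes}
\ln\binom{N+m}m+3\ln(m+2)\le\min\{28\Phi(m),\ \Phi(m)+5m\}.
\end{equation}
The inequality follows from $\ln\binom{N+m}m\le m\ln(1+N/m)+N\ln(1+m/N)$ and $\ln(1+m)\le4\Phi(m)$. These sets contribute at most $\sum_{m\ge1}(m+2)^{-2}<1/2$ to $\sum_Ae^{-\ell(A)}$.

Third, let $\Sigma$ consist of the nonzero values $P(A)$, $A\subseteq Z$, each rounded up to a power of two. Every such $P(A)$ is within a factor $2^N$ of the mass of a single point, so $|\Sigma|\le(N+1)2^N\le4^N$. For $i\ge1$ and $s\in\Sigma$, each member of $\Ac(2^{-i},s)$ receives length $\ln\big(4^{N+1}i(i+1)|\Ac(2^{-i},s)|\big)$. These sets contribute at most $1/4$, so $\ell$ is a code.

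Now fix the sample, $f$ and $\theta$, and let $L=\ln(C/\eps)$. A \emph{random} $m$-vote set has its indices drawn independently according to the weights of $f$.

\emph{The sets $A_j$ for $j\ge1$.} We have $\theta_{j+1}-\theta_j=\gamma\theta2^{-j}$. Take a random $m_j$-vote set with threshold $(\theta_j+\theta_{j+1})/2$, where
\[
m_j=\left\lceil\frac{8\cdot4^j\min\{(j+1)L,N\}}{\gamma^2\theta^2}\right\rceil\le\frac{8^{j+1}k}{\eta\gamma^2}.
\]
By Hoeffding's inequality, each $z$ is counted in $\err(\,\cdot\,;\theta_j,\theta_{j+1})$ with probability at most $e^{-\min\{(j+1)L,N\}}$. If the minimum is $N$, then with positive probability none of the $2^N$ points is counted. Otherwise the expected error under $P+P_n$ is at most $2(\eps/C)^{j+1}\le q^{j+1}\eps$. In both cases a suitable $A_j$ exists. By~\eqref{eq:votes}, $\ell(A_j)\le224\cdot8^j\Phi(k)/(\eta\gamma^2)$. The choice of $\omega$ now gives $\sum_{j\ge1}\omega^j\ell(A_j)\le\gamma\Phi(k)$.

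\emph{The set $A_0$ when $L\le N$ and $k\le N$.} Here $k=L/\psi\ge2\eta\ln C$, so $m=\lceil(1+\eta/4)k\rceil\le(1+\eta/2)k$. Take a random $m$-vote set with threshold $\gamma\theta$. By the Chernoff bound and Claim~\ref{clm:basic}(iii), it contains a given point with $f>\theta_1$ with probability at most
\[
e^{-mD(\gamma\theta\|\theta_1)}\le e^{-L}\le q\eps/2 .
\]
It misses a given point with $f\le0$ with probability at most $e^{-m\gamma^2\theta^2/2}\le e^{-\eta\gamma^2L}\le q/2$. Its expected error under $P$ is thus at most $q\eps\le q\sigma$, and a suitable $A_0$ exists. By~\eqref{eq:votes}, $\ell(A_0)\le(1+\eta/2)\Phi(k)+7k$.

\emph{The set $A_0$ otherwise.} Now $k\ge2\eta N$, so $N=O_\eta(\min\{k,N\})$. Choose $\vartheta=2^{-i}\in(\theta_1/2,\theta_1]$ and $s\in\Sigma\cap[\sigma,2\sigma)$. Lemma~\ref{lem:cover} gives $A_0\in\Ac(\vartheta,s)$ with
\[
\err_P(A_0;0,\theta_1)\le\err_P(A_0;0,\vartheta)\le q\sigma .
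\]
Moreover, $4^i\le L_s/\vartheta^2\le16k\psi/\theta^2=O_\eta(k)$. It follows that $\ln|\Ac(\vartheta,s)|\le\Phi(k)+O_\eta(N)$ and
\[
\ln(i(i+1))\le\frac\eta8\ln(1+k)+O_\eta(1)\le\frac\eta2\Phi(k)+O_\eta(1).
\]
This gives the required bound on $\ell(A_0)$.
\end{proof}

\section{Lower Bound Constructions}\label{sec:designs}
\subsection{From Designs to Samples}
\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Choose $\kappa_*=\kappa_*(\eta)$ such that $(\sqrt{(1-\eta/8)\kappa}+2)^2\le\kappa$ for all $\kappa\ge\kappa_*$. Let $\kappa_0=\ln(1/(2\delta))$ if this is at least $\kappa_*$, and let $\kappa_0=0$ otherwise. Put $B=K+\kappa_0\ge C_0$. Since $\ln(1/\delta)\le\kappa_0+\kappa_*+1$, for large $C_0$ we have $n\Lambda(\tau,\eps)\le(1-\eta/4)B$.

Add to $I$ a point $0$ on which all hypotheses equal $-1$, and a point $\infty$ on which all equal $+1$. All labels are $+1$. Give each $i\in I\cup\{0\}$ mass $\eps\kappa_i/B$. These masses sum to at most $1$, and $\infty$ receives the remainder. This defines $\Dc$.

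Draw an infinite i.i.d.\ sequence from $\Dc$, and let $S$ be its first $n$ terms. Let $n'$ be an independent Poisson variable of mean $\bar n=(\sqrt n+2\sqrt B)^2$. By the Chernoff bound and Claim~\ref{clm:basic}(i), $\Pr[n'<n]\le e^{-\Lambda(n,\bar n)}\le e^{-2B}$. By the same claim and $\eps\le1/C_0$,
\[
\sqrt{\Lambda(\tau n,\eps\bar n)}\le\sqrt{n\Lambda(\tau,\eps)}+\sqrt{8\eps B}\le\sqrt{(1-\eta/8)B}.
\]
Call $i\in I\cup\{0\}$ \emph{light} if it occurs at most $\tau n\kappa_i/B$ times among the first $n'$ terms. The counts are independent Poisson variables of means $\eps\bar n\kappa_i/B$. Since $\Lambda$ is homogeneous of degree one, Claim~\ref{clm:basic}(ii) shows that $i$ is light with probability at least $e^{-\kappa_i}$. (This is trivial when $\kappa_i=0$.) We can therefore couple the marks of the design so that all marked points are light.

Hence, with probability at least $\frac34e^{-\kappa_0}-e^{-2B}>\frac12e^{-\kappa_0}\ge\delta$, we have $n'\ge n$, the point $0$ is light, and some set of light points in $I$ of weight $K$ is separated. The separating classifier has $\Lc_\Dc(f)=\eps(K+\kappa_0)/B=\eps$ and $\Lc_S^\theta(f)\le\tau$.
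\end{proof}

\subsection{The Sparse Regime}
\begin{proof}[Proof of Lemma~\ref{lem:design}, case (a)]
Put $L=\ln(1/\eps)$ and $\lambda=\ln(N/k)$; both are at least $\ln C$. Since $\psi\le1/(2\eta)<C$, we have $k=L/\psi$. Let
\[
d=\lceil(1-\eta/4)\lambda/\psi\rceil,\qquad m=\lfloor d/\eps\rfloor,\qquad I=\{1,\dots,m\},\qquad\kappa_i=L-\ln64 .
\]
The value is $K=d(L-\ln64)$, and the total weight is at most $K/\eps$. As $\Phi(k)\le k(\lambda+1)$, for large $C$ we have $K\ge(1-\eta/2)\Phi(k)$ and $\kappa_i\ge C_0$. The expected number of marked points is $64\eps m\ge32d$. By Chebyshev's inequality, at least $d$ points are marked with probability at least $7/8$.

Let $\zeta=\gamma\theta$. Draw $N$ hypotheses independently from the product law $Q$ on $\{-1,+1\}^I$ with all means $\theta+\zeta$. We show that each fixed $A\subseteq I$ of size $d$ is separated with probability at least $7/8$. Applying this to the first $d$ marked points and averaging over $\Hc$ then gives the design.

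\emph{Tilting the hypotheses.} Let $Q_A$ be the product law with mean $-\zeta$ on $A$ and $\theta+\zeta$ elsewhere, and let $W=\ln(dQ_A/dQ)$. Under $Q_A$, Claim~\ref{clm:basic}(iii) gives
\[
\E W=d\,D(-\zeta\|\theta+\zeta)\le(1-\eta/5)\lambda+O_\eta(1),\qquad\operatorname{Var}W=O_\eta(d\theta^2)=O_\eta(\lambda).
\]
Set $w=(1-\eta/10)\lambda$ and $p=\eta/80$. For large $C$, Chebyshev's inequality gives $Q_A(W>w)\le p$. \emph{Keep} each drawn hypothesis $h$ independently with probability $e^{W(h)-w}\mathbf 1\{W(h)\le w\}$. For any event $E$, the number of kept hypotheses in $E$ is binomial with mean
\[
r\,Q_A(E\cap\{W\le w\}),\qquad\text{where } r=Ne^{-w}=ke^{\eta\lambda/10}.
\]

Define $\xi_i(h)=-h(i)-\zeta$ for $i\in A$, and $\xi_i(h)=h(i)-\theta-\zeta$ otherwise. Under $Q_A$, these variables are independent and centered, with $|\xi_i|\le2$ and $\E\xi_i^2\ge\eta/2$. In particular, $\E\xi_i^4\le(8/\eta)(\E\xi_i^2)^2$. For a multiset $M$ of $s=\lceil16/(p\zeta^2)\rceil$ points, let $Y_M=\sum_{i\in M}\xi_i$. Then $\E Y_M^4\le(10/\eta)(\E Y_M^2)^2$. H\"older's inequality gives
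\[
\frac{(\E Y_M^2)^{3/2}}{(\E Y_M^4)^{1/2}}\le\E|Y_M|=2\E(Y_M)_+\le2\sqrt{\E Y_M^2\cdot Q_A(Y_M>0)},
\]
so $Q_A(Y_M>0)\ge\eta/40=2p$.

Consider the event that at most $2r$ hypotheses are kept and that, for every $M$, more than $pr/2$ kept hypotheses have $Y_M>0$. By the Chernoff bound, it fails with probability at most
\[
e^{-r/3}+\binom{m+s}se^{-pr/8}.
\]
We have $s=O_\eta(1/\psi)$ and $m/s\le4\lambda/\eps$, so $\ln\binom{m+s}s=O_\eta((L+\ln\lambda)/\psi)=O_\eta(k\ln\lambda)$. Since $r=ke^{\eta\lambda/10}$ and $k\ge1$, the failure probability is at most $1/8$ for large $C$.

\emph{Separation.} Suppose that this event holds and that $A$ is not separated. Then no $f\in\Cc(\Hc)$ has $\xi_i(f)>-\zeta$ for all $i$. By the minimax theorem, there is a distribution $\pi$ on $I$ with $\E_{i\sim\pi}\xi_i(h)\le-\zeta$ for every $h\in\Hc$. Form $M$ from $s$ independent draws from $\pi$. By Chebyshev's inequality, each $h$ has $Y_M(h)>0$ with probability at most $4/(s\zeta^2)\le p/4$. So for some $M$, at most $pr/2$ kept hypotheses have $Y_M>0$, a contradiction.
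\end{proof}

\subsection{The Dense Regime}
\begin{proof}[Proof of Lemma~\ref{lem:design}, case (b)]
The assumptions give $\ln(N)/N\le\theta^2\le2\psi\le2/C$. Thus $N$ is large and $\theta$ is small when $C$ is large. Set
\[
\rho=\frac12\sqrt{\frac{k\psi}N}\le\frac12,\qquad\Delta=3\rho\theta N,\qquad d=\lfloor N/\Delta\rfloor .
\]
Then $\rho/\theta\ge\sqrt{k/(8N)}\ge1$. It follows that $\Delta\ge3\ln N$, $1\le d\le N$ and $\rho^2d\ge\rho/(6\theta)$.

\emph{A hidden direction.} Let $\mu$ be uniform on $[0,\rho]^{N-1}$, and for $u\in\{-1,+1\}^{N-1}$ put
\[
W_\mu(u)=\sum_l\ln(1-\mu_lu_l).
\]
Given $\mu$, draw $v_1,\dots,v_d$ independently with density $e^{W_\mu}$ relative to the uniform law. Let $\hat\mu_j=\E[\mu\mid v_{<j}]$. The experiment is independent across coordinates, so given $v_{<j}$, the vector $v_j$ has density $e^{W_{\hat\mu_j}}$. Define
\[
T=\E W_\mu(v_1)\le N\rho^2\le\ln(1/\eps),\qquad\iota_j=T-\E W_{\hat\mu_j}(v_j)\in[0,T].
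\]
The number $\iota_j$ is the mutual information between $\mu$ and $v_j$ given $v_{<j}$. By the chain rule, $\sum_j\iota_j$ is the mutual information between $\mu$ and $(v_1,\dots,v_d)$.

Each $\mu_l$ has differential entropy $\ln\rho$. It is estimated by $-\frac1d\sum_jv_{j,l}$ with mean squared error at most $1/d$. Since the Gaussian maximizes entropy for a given variance, the conditional entropy of $\mu_l$ is at most $\frac12\ln(2\pi e/d)$. Therefore
\begin{equation}\label{eq:info}
\sum_{j=1}^d\iota_j\ge\frac{N-1}2\ln\frac{\rho^2d}{2\pi e}\ge\frac{N-1}4\ln\frac kN-O(N).
\end{equation}
Both $W_\mu(v_j)$ and $W_{\hat\mu_j}(v_j)$ are sums of $N-1$ independent terms, each in an interval of length $2\artanh\rho\le2.2\rho$. Hoeffding's inequality and $\theta^2N\ge\ln N$ give
\begin{equation}\label{eq:conc}
\Pr[W_\mu(v_j)<T-\Delta]\le N^{-3},\qquad\Pr[W_{\hat\mu_j}(v_j)>T-\iota_j+\Delta]\le N^{-3}.
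\end{equation}

\emph{The design.} Let $G=\{j\le d:\iota_j\ge7\Delta\}$. For each $j\in G$, create a group of $m=\lceil e^{T-3\Delta}\rceil$ points, each of weight $\kappa_j=\iota_j-6\Delta\ge\Delta\ge C_0$. The value is
\[
K=\sum_{j\in G}\kappa_j\ge\sum_{j=1}^d\iota_j-7\Delta d\ge\frac{N-1}4\ln\frac kN-O(N)\ge(1-\eta/2)\Phi(k),
\]
by~\eqref{eq:info} and for large $C$. In particular, $G$ is nonempty and $T\ge7\Delta$. Hence $m\le2e^{T-3\Delta}\le1/\eps$, and the total weight $mK$ is at most $K/\eps$.

Give each point an independent uniform vector $u\in\{-1,+1\}^{N-1}$. The hypotheses are the $N-1$ coordinates of these vectors and the constant $+1$. Call the joint law of the vectors and the independent marks the \emph{null law}. Let $E$ be the event that some set consisting of one marked point from each group is separated. By averaging over the vectors, it suffices to show that $E$ has null probability at least $3/4$.

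The \emph{planted law} is obtained from the null law as follows. Independently draw $\mu,v_1,\dots,v_d$. In each group $j\in G$, choose a uniformly random point, replace its vector by $v_j$, and mark it.

\emph{The event $E$ is likely under the planted law.} The vector $u$ of an unplanted point has $\E e^{W_\mu(u)}=1$. By Markov's inequality, all unplanted points satisfy $W_\mu(u)\le T-2\Delta$, except with probability $dme^{2\Delta-T}\le2de^{-\Delta}\le2N^{-2}$. By~\eqref{eq:conc}, all planted points satisfy $W_\mu(v_j)\ge T-\Delta$, except with probability $N^{-2}$. Consider
\[
T-\Delta-W_\mu(u)=\Big(T-\Delta-\frac12\sum_l\ln(1-\mu_l^2)\Big)+\sum_l\artanh(\mu_l)\,u_l .
\]
This is a nonnegative combination of the hypotheses. Its coefficients sum to
\[
T-\Delta-\sum_l\ln(1-\mu_l)\le N\rho^2+2N\rho<3N\rho .
\]
Normalizing gives a voting classifier that is at most $0$ on the planted points and greater than $\Delta/(3N\rho)=\theta$ on all others. So $E$ has planted probability at least $1-3N^{-2}$.

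\emph{The two laws are close.} We use the truncated second-moment argument from channel resolvability~\cite{HV93}, one group at a time. Fix $j\in G$, and condition on $v_{<j}$ and on the earlier groups. Those groups depend on $\mu$ only through $v_{<j}$. Hence the conditional planted law of group $j$ has density $\frac1m\sum_{i\le m}g_i$ relative to its null law, where
\[
g_i=\exp\big(W_{\hat\mu_j}(u^{(i)})+\kappa_j\big)\,\mathbf 1\{\text{point $i$ is marked}\}
\]
and $u^{(i)}$ is the vector of the $i$th point of the group. Under the null law, the $g_i$ are i.i.d.\ with mean $1$. Write $g_i=g_i'+g_i''$, where $g_i'=g_i\mathbf 1\{W_{\hat\mu_j}(u^{(i)})\le T-\iota_j+\Delta\}$. Then $g_i'\le e^{T-5\Delta}\le me^{-2\Delta}$, so
\[
\E\Big|\frac1m\sum_ig_i-1\Big|\le\sqrt{\frac{\operatorname{Var}g_1'}m}+2\E g_1''
\le e^{-\Delta}+2\Pr\big[W_{\hat\mu_j}(v_j)>T-\iota_j+\Delta\,\big|\,v_{<j}\big].
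\]
By~\eqref{eq:conc}, the right side averages to at most $3N^{-3}$. Thus replacing group $j$ by an independent null group changes the planted law of the groups up to $j$ by at most $\frac32N^{-3}$ in total variation. Replace the groups in turn, from last to first. This shows that the planted and null laws are within $\frac32N^{-2}$ of each other. The null probability of $E$ is therefore at least $1-\frac92N^{-2}\ge3/4$.
\end{proof}

\appendix
\section{Additional Proofs}\label{app}
\begin{proof}[Proof of Claim~\ref{clm:basic}]
(i) We have $\Lambda(x,\mu)=\int_x^\mu\frac{t-x}t\,dt\ge(\mu-x)^2/(2\mu)$. For $x>0$ and $\mu=xe^u$, we also have $\Lambda(x,\mu)=x(e^u-1-u)\ge xu^2/2$. The derivatives of $\sqrt\Lambda$ with respect to $\sqrt x$ and $\sqrt\mu$ have absolute values $\sqrt x\ln(\mu/x)/\sqrt\Lambda$ and $(\mu-x)/\sqrt{\mu\Lambda}$. Both are at most $\sqrt2$ by the two inequalities.

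(ii) Let $Y$ be the Poisson variable, and put $u=(\sqrt{\Lambda(x,\mu)}+\sqrt2)^2$. By (i), $\Lambda(j,\mu)\le u$ whenever $\sqrt x-1\le\sqrt j\le\sqrt x$. If $x<1$, this gives $\Pr[Y=0]\ge e^{-u}$. If $x\ge1$, at least $\sqrt x/2$ integers $j\ge0$ lie in this range. The bound $j!\le e\sqrt j\,(j/e)^j$ for $j\ge1$ shows that each has $\Pr[Y=j]\ge e^{-u}/(e\sqrt x)$. In both cases, $\Pr[Y\le x]\ge e^{-u}/(2e)$. Finally, $u+\ln(2e)\le(\sqrt{\Lambda(x,\mu)}+2)^2$.

(iii) The first assertion follows from $y\le-\ln(1-y)\le y/(1-y)$ with $y=\theta^2$. For the second, note that $\partial_sD=\artanh s-\artanh t$ and $\partial_tD=(t-s)/(1-t^2)$. On the given rectangle, $|s|\le t\le1-\eta/2$ and $t-s\le3\theta/2$, so both derivatives are at most $3\theta/\eta$ in absolute value. Hence $|D(s\|t)-D(0\|\theta)|\le6\gamma\theta^2/\eta\le12\gamma\psi/\eta=\eta\psi/20$.
\end{proof}

\end{document}
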